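\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\JDD}{\mathrm{JDD}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Optimal Constant in the Distribution-Free Kernel Test\\ for Joint Distributions, at Every Significance Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a distribution-free threshold for the kernel test of equality of two joint distributions can be. For kernels with values in $[0,K]$, samples of sizes $m,n$ and any level $\alpha$, the least valid threshold is $K\sqrt{1/m+1/n}\,(\sqrt{c(\alpha)}+o(1))$. Here $c(\alpha)$ is the supremum over $d\ge2$ of the upper $\alpha$-quantile of $\chi^2_{d-1}/d$. An explicit threshold, valid at all sample sizes, attains this constant, and no smaller constant works even for a fixed Gaussian kernel. The least favourable distribution depends on the level: it has two atoms at $1\%$, three at $5\%$ and four at $10\%$. At $5\%$ we have $\sqrt{c(\alpha)}=1.41$. The corresponding constant is $4.47$ for the test of Solera and Palazzi and $2.54$ for the Gaussian comparison inequality for vector martingales. The results also hold for the maximum mean discrepancy.
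\end{abstract}

\section{Introduction}
\label{sec:intro}
A predictor trained on pairs $(X,Y)\sim p$ may become unreliable when it is used on pairs $(X',Y')\sim q$ with $q\ne p$. A convenient way to detect such a dataset shift is to compute a kernel distance between the two samples and compare it with a threshold fixed in advance. Solera and Palazzi~\cite{solera} gave a threshold of this kind for joint distributions. It depends only on the sample size, the level and a bound on the kernels.

Any slack in the threshold costs data, since the sample size needed to detect a given shift grows with the square of the constant in front. The purpose of this work is to find the best constant at each level and to attain it with a test that is valid in finite samples.

\section{Preliminaries}
\label{sec:prelim}
The statistic is the \emph{Joint Distribution Discrepancy} of Long \emph{et al.}~\cite{long}, that is, the \emph{Maximum Mean Discrepancy} (MMD) of Gretton \emph{et al.}~\cite{gretton} for a product kernel. Let $k_\phi,k_\psi$ be positive semidefinite kernels with measurable feature maps $\phi,\psi$ into separable Hilbert spaces. As in~\cite{solera}, we assume $0\le k_\phi,k_\psi\le K$. For a pair $z=(x,y)$ put $\Phi(z)=\phi(x)\otimes\psi(y)/K$, so that
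\begin{equation}
\label{eq:kernel}
0\le k(z,z'):=\langle\Phi(z),\Phi(z')\rangle\le1 .
\end{equation}
We write $\mu_p$ and $\Sigma_p$ for the mean and the covariance operator of $\Phi(z)$ when $z\sim p$.

\begin{definition}[Joint Distribution Discrepancy~\cite{long,solera}]
Let $z_1,\dots,z_m\sim p$ and $z'_1,\dots,z'_n\sim q$ be independent. The discrepancy and its biased estimate are
\[
\JDD=K\|\mu_p-\mu_q\|,\qquad
\JDD_b=K\Big\|\frac1m\sum_{i=1}^m\Phi(z_i)-\frac1n\sum_{i=1}^n\Phi(z_i')\Big\| .
\]
\end{definition}

The norm is the Hilbert norm of the tensor product, which is the one computed from Gram matrices in~\cite{solera}. The two components of a pair may depend on each other arbitrarily. Our upper bounds use only Eq.~\eqref{eq:kernel}, so they cover the MMD of every kernel with values in $[0,K^2]$. Throughout, $\alpha\in(0,1)$ is the permitted probability of a Type~I error, and
\[
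\sigma=K\sqrt{1/m+1/n},\qquad N=\min(m,n),\qquad L=\log(1/\alpha).
\]

In this notation the main theorem of~\cite{solera} says that, for $p=q$ and $m=n$,
\begin{equation}
\label{eq:source}
\Pr\big(\JDD_b>2\sigma\sqrt{2+L}\big)\le\alpha .
\end{equation}
The test of Gretton \emph{et al.}~\cite{gretton} has threshold $\sigma(1+\sqrt{2L})$; see Tolstikhin \emph{et al.}~\cite{tolstikhin} for the one-sample analogue. Their argument gives $\sigma(1+\sqrt L)$ once one uses $\|\Phi(z)-\Phi(z')\|^2\le2$. The martingale inequality of Pinelis~\cite{pinelisB} gives $\sigma\sqrt{2\log(2/\alpha)}$. A finer estimate, again for $p=q$ and $m=n$, is
\[
\Pr(\JDD_b\ge\sigma t)\le\tfrac{2e^3}{9}\Pr(|g|\ge t),\qquad g\sim N(0,1).
\]
It follows from the Gaussian comparison proved by Pinelis~\cite{pinelisA} for Rademacher sums and recently by Ju\v{s}kevi\v{c}ius and \v{S}ileikis~\cite{js} for vector martingales. Thresholds computed from the data, by variance estimation~\cite{wolfer} or by resampling~\cite{maillard}, form a separate line of work.

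Under the null hypothesis $\JDD_b^2/\sigma^2$ converges in law to $\sum_i\lambda_ig_i^2$, where the $\lambda_i$ are the eigenvalues of $\Sigma_p$ and the $g_i$ are independent standard normal variables (see~\cite{gretton}). The result closest to ours is that of Sz\'ekely and Bakirov~\cite{sb}, who maximised the tail of such a form under the sole constraint $\sum_i\lambda_i\le1$. For $\alpha\le0.215$ their theorem gives the asymptotic threshold $\sigma\sqrt{\chi^2_1(\alpha)}$, where $\chi^2_r(\alpha)$ is defined by $\Pr(\chi_r^2>\chi_r^2(\alpha))=\alpha$. Their extremal spectrum $(1,0,0,\dots)$ cannot occur under Eq.~\eqref{eq:kernel}. The correct constant for the present problem is the following.

\begin{definition}[Critical constant]
For $\alpha\in(0,1)$ let
\[
c(\alpha)=\sup_{d\in\{2,3,\dots\}}\frac{\chi^2_{d-1}(\alpha)}{d}.
\]
\end{definition}

Letting $d\to\infty$ shows that $c(\alpha)\ge1$, and taking $d=3$ shows that $c(\alpha)\ge2L/3$.

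\section{The test}
\label{sec:test}
The test rejects the hypothesis $p=q$ when $\JDD_b>\sigma T(\alpha)$, with $T(\alpha)$ as in the next theorem.

\begin{theorem}
\label{thm:test}
Let $T(\alpha)=\min\{1+\sqrt L,\ \sqrt{c(\alpha)}+\varepsilon\}$, where $\varepsilon$ is specified below.
\begin{enumerate}
\item[(a)] If $p=q$ and $m=n$, then
\begin{equation}
\label{eq:test}
\Pr\big(\JDD_b>\sigma T(\alpha)\big)\le\alpha
\qquad\text{with}\quad\varepsilon=\frac{8+\log(m^{1/2}/\alpha)}{2m^{1/4}} .
\end{equation}
\item[(b)] For arbitrary $p,q,m,n$,
\[
\Pr\big(|\JDD_b-\JDD|>\sigma T(\alpha)\big)\le\alpha
\qquad\text{with}\quad\varepsilon=\frac{6+\log(N^{1/3}/\alpha)}{N^{1/6}} .
\]
\item[(c)] The constant is optimal for every $\alpha\in(0,1)$. Fix Gaussian RBF kernels $k_\phi,k_\psi$ on Euclidean spaces, with any bandwidths and $K=1$. For every $t<\sqrt{c(\alpha)}$ there is a distribution $p=q$, uniform on a finite set, such that $\lim_{N\to\infty}\Pr(\JDD_b>\sigma t)>\alpha$.
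\end{enumerate}
In particular, for fixed $\alpha$ and $N\to\infty$, the least threshold that has level $\alpha$ for all admissible kernels and all distributions is $\sigma(\sqrt{c(\alpha)}+o(1))$.
\end{theorem}

Since $1+\sqrt L<2\sqrt{2+L}$, Eq.~\eqref{eq:test} improves Eq.~\eqref{eq:source} for every $m$ and $\alpha$. Part~(b) is a confidence interval for $\JDD$. It also shows that the Type~II error is at most $\alpha'$ whenever $\JDD>\sigma(T(\alpha)+T(\alpha'))$, with $T$ as in~(b).

Theorem~\ref{thm:test} rests on the exact solution of the limiting extremal problem.

\begin{theorem}
\label{thm:gauss}
Assume Eq.~\eqref{eq:kernel}, and let $G$ be a centred Gaussian vector whose covariance is at most $\Sigma_p$ for some $p$. For every $x>0$,
\begin{equation}
\label{eq:envelope}
\Pr(\|G\|^2>x)\le\sup_{d\ge2}\Pr(\chi^2_{d-1}>dx).
\end{equation}
In particular, $\Pr(\|G\|^2>c(\alpha))\le\alpha$.
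\end{theorem}

The $d$-th term on the right is attained when $p$ is uniform on $d$ points with orthonormal features, so Eq.~\eqref{eq:envelope} is sharp at every $x$. The proof has two parts. We first show that nonnegativity of the kernel forces the spectral inequality
\[
\int_0^{1/\lambda_1}\det(\mathrm{Id}-u\Sigma_p)\,du\ge1 ,
\]
where $\lambda_1$ is the largest eigenvalue of $\Sigma_p$. We then show that, in each finite dimension and under this one constraint, the tail is maximised only when all nonzero eigenvalues are equal.

\section{Numerical comparison}
\label{sec:num}
Evaluating $c(\alpha)$ at the usual levels is a finite computation. The bound $\chi_r^2(\alpha)\le r+2\sqrt{rL}+2L$ of Laurent and Massart~\cite{lm} excludes all $d>40$ at the five levels below. Standard chi-square tables then give the following values, rounded upwards.
\begin{center}
\begin{tabular}{l|ccccc}
$\alpha$&$0.1$&$0.05$&$0.025$&$0.01$&$0.001$\\\hline
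$c(\alpha)$&$1.563$&$1.998$&$2.512$&$3.318$&$5.414$\\
maximising $d$&$4$&$3$&$2$&$2$&$2$
\end{tabular}
\end{center}
Since $d=3$ is the maximiser at $\alpha=0.05$ and $\chi_2^2(\alpha)/3=2L/3$, Lemma~\ref{lem:hazard} below shows that $d=3$ dominates every $d\ge4$ at all smaller levels. Hence
\[
c(\alpha)=\max\Big\{\tfrac12\chi_1^2(\alpha),\ \tfrac23\log\tfrac1\alpha\Big\}\qquad\text{for }\alpha\le0.05 .
\]
The two expressions cross near $\alpha=0.033$. So a threshold calibrated on a fair two-point distribution, the natural guess for the worst case, is not valid at the $5\%$ level. Table~\ref{tab} compares the optimal constant with those of Sec.~\ref{sec:prelim}.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
&$\alpha=0.1$&$0.05$&$0.01$&$0.001$\\\hline
Solera and Palazzi~\cite{solera}&4.15&4.47&5.14&5.97\\
Gretton \emph{et al.}~\cite{gretton}&3.15&3.45&4.03&4.72\\
$1+\sqrt L$&2.52&2.73&3.15&3.63\\
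Gaussian comparison~\cite{pinelisA,js}&2.28&2.54&3.06&3.69\\
Sz\'ekely and Bakirov~\cite{sb} (limit law only)&1.64&1.96&2.58&3.29\\
$\sqrt{c(\alpha)}$, the limit of $T(\alpha)$&\bf1.25&\bf1.41&\bf1.82&\bf2.33
\end{tabular}
\caption{Thresholds for $m=n$, in units of $\sigma$.}
\label{tab}
\end{table}

The closed-form remainder in Theorem~\ref{thm:test} is generous at moderate sample sizes, where it is better to evaluate the underlying inequality directly. Sec.~\ref{sec:example} does this for the setting of the experiments in~\cite{solera}, namely $K=1$ and $m=n=1000$, at level $0.05$. It shows that $1.97\sigma\approx0.088$ is a valid threshold. Eq.~\eqref{eq:source} gives $0.200$, and the Gaussian comparison gives $0.113$.

\section{Limitations and conclusions}
Theorem~\ref{thm:test} settles the leading constant of the distribution-free threshold at every level. We do not claim that the remainder $\varepsilon$ has the optimal order, and for small samples the bounds of~\cite{pinelisA,pinelisB,js} can be better. All these thresholds are deterministic, so one may always use the smallest. Optimality is meant among thresholds that do not depend on the data. A permutation test adapts to $p$ and can have a lower threshold, at the price of recomputing the statistic many times.

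\section{Appendices}
From here on observations are denoted by $z$, and the letters $x,y$ stand for real numbers.

\subsection{Preliminaries to the proofs}
We need McDiarmid's inequality and five lemmas.

\begin{theorem}[McDiarmid's inequality~\cite{mcdiarmid}]
Let $f$ be a function of independent random variables that changes by at most $c_i$ when only the $i$-th variable is changed. Then $\Pr(f-\E f>u)\le\exp(-2u^2/\sum_ic_i^2)$ for all $u>0$.
\end{theorem}

For a nonnegative summable sequence $\lambda$ define
\[
I(\lambda)=\int_0^\infty\prod_i(1-u\lambda_i)_+\,du,\qquad I(0)=\infty .
\]
This function is nonincreasing in each coordinate and homogeneous of degree $-1$.

\begin{lemma}[Spectral inequality]
\label{lem:spectral}
Under Eq.~\eqref{eq:kernel}, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $\Sigma_p$ satisfy $I(\lambda)\ge1$.
\end{lemma}

\begin{proof}
Assume $\Sigma_p\ne0$. Put $\mu=\mu_p$ and $M=\E[\Phi(z)\otimes\Phi(z)]=\Sigma_p+\mu\otimes\mu$. Then $\tr M\le1$, and the largest eigenvalue $\rho$ of $M$ is at least $\lambda_1$. Let $k_{ab}=k(z_a,z_b)$ for independent $z_a\sim p$. By Eq.~\eqref{eq:kernel}, deleting one factor from a product of kernel values cannot decrease it. So for $j\ge1$,
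\begin{equation}
\label{eq:cycle}
\tr M^{j+1}=\E[k_{12}\cdots k_{j,j+1}k_{j+1,1}]\le\E[k_{12}\cdots k_{j,j+1}]=\langle\mu,M^{j-1}\mu\rangle .
\end{equation}
Let $D(u)=\det(\mathrm{Id}-uM)$ be the Fredholm determinant. For $0\le u<1/\rho$, the formula for a rank-one perturbation gives
\begin{align*}
\det(\mathrm{Id}-u\Sigma_p)&=D(u)\big(1+u\langle\mu,(\mathrm{Id}-uM)^{-1}\mu\rangle\big)
=D(u)\Big(1+\sum_{j\ge1}u^j\langle\mu,M^{j-1}\mu\rangle\Big)\\
&\ge D(u)\sum_{j\ge0}u^j\tr M^{j+1}=-D'(u).
\end{align*}
Integrating over $[0,1/\rho]\subset[0,1/\lambda_1]$ yields $I(\lambda)\ge D(0)-D(1/\rho)=1$.
\end{proof}

The mean in the next lemma is a ratio of Kummer functions. Related bounds on such ratios are due to Sra and Karp~\cite{sra}.

\begin{lemma}[Variance of a tilted beta law]
\label{lem:beta}
Let $d\ge2$ and $\tau>0$. Let $V$ have density proportional to $b^{-1/2}(1-b)^{(d-3)/2}e^{-\tau b}$ on $0<b<1$, with mean $\eta$ and variance $v$. Then
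\[
\tau v\ge\frac{\eta(1-\eta)(1-d\eta)}{(1-\eta)^2+(d-1)\eta^2}.
\]
\end{lemma}

\begin{proof}
We have $\partial_\tau\eta=-v<0$, and $\eta=1/d$ at $\tau=0$. We may therefore use $\eta\le1/d$ as the parameter in place of $\tau\ge0$. The derivative of $b^{1/2}(1-b)^{(d-1)/2}e^{-\tau b}$ has integral zero, which gives
\[
1-d\eta=2\tau\,\E[V(1-V)].
\]
Put $w=v/\E[V(1-V)]$. Since $\E[V(1-V)]=\eta(1-\eta)-v$, for $\tau>0$ we obtain
\[
\tau v=\frac{w(1-d\eta)}2,\qquad 1+w=\frac{2\tau\eta(1-\eta)}{1-d\eta}.
\]
By the first identity, the claim is that $w\ge w_0$, where
\[
w_0=\frac{2\eta(1-\eta)}{(1-\eta)^2+(d-1)\eta^2}=\frac{2y}{1+(d-1)y^2},\qquad y=\frac\eta{1-\eta}\le\frac1{d-1}.
\]
On this range $w_0$ increases with $\eta$. By the second identity,
\[
\partial_\eta\log(1+w)=-\frac1{\tau v}+\frac1\eta-\frac1{1-\eta}+\frac d{1-d\eta}
=\frac2{1-d\eta}\Big(\frac1{w_0}-\frac1w\Big).
\]
Thus $w-w_0$ is decreasing wherever it is negative. If it were negative at some $\eta<1/d$, it would be negative at $\eta=1/d$ as well. But there $V$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$, and $w=2/d=w_0$.
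\end{proof}

\begin{lemma}[One unequal eigenvalue]
\label{lem:edge}
Fix $x>0$ and an integer $d\ge2$. Let $Y_\theta=g_1^2+\dots+g_{d-1}^2+\theta g_d^2$. The function
\[
P(\theta)=\Pr\Big(\frac{d+1-\theta}{d(d+1)}\,Y_\theta>x\Big)
\]
has no local maximum in $0<\theta<1$.
\end{lemma}

\begin{proof}
Put $D=d+1$ and $y=xdD/(D-\theta)$, and let $f_\theta$ be the density of $Y_\theta$. Given $Y_\theta=y$, the variable $V=\theta g_d^2/y$ has the law of Lemma~\ref{lem:beta} with $\tau=y(1-\theta)/(2\theta)$. With primes denoting derivatives in $\theta$,
\[
P'=f_\theta(y)\big(\E[g_d^2\mid Y_\theta=y]-y'\big)=\frac{yf_\theta(y)}\theta\Big(\eta-\frac\theta{D-\theta}\Big),
\qquad
-\frac{\tau'}\tau=\frac{D-2\theta+\theta^2}{\theta(1-\theta)(D-\theta)} .
\]
At a critical point $\eta=\theta/(D-\theta)$. Then $1-\eta=(D-2\theta)/(D-\theta)$ and $1-d\eta=D(1-\theta)/(D-\theta)$, so Lemma~\ref{lem:beta} gives
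\[
\eta'=\tau v\Big(-\frac{\tau'}\tau\Big)
\ge\frac D{(D-\theta)^2}\cdot\frac{(D-2\theta)^2+(D-2\theta)\theta^2}{(D-2\theta)^2+(D-2)\theta^2}
>\frac D{(D-\theta)^2}=\Big(\frac\theta{D-\theta}\Big)' .
\]
Hence $P''>0$ at every critical point.
\end{proof}

\begin{lemma}[Changing the level]
\label{lem:hazard}
For $x\ge1$ and $u\ge0$,
\[
\Pr(\chi^2_{d-1}>d(x+u))\le e^{-\kappa u}\Pr(\chi^2_{d-1}>dx),
\]
with $\kappa=1$ for $d=2$ and $\kappa=3/2$ for $d\ge3$. Consequently $c(\alpha e^{-u})\le c(\alpha)+u$.
\end{lemma}

\begin{proof}
The density $f$ of $\chi^2_{d-1}/d$ satisfies $(\log f)'(x)=\frac{d-3}{2x}-\frac d2\le-\kappa$ for $x\ge1$. So $f(x+u)\le e^{-\kappa u}f(x)$ there, and we integrate. For the last claim take $x=c(\alpha)\ge1$.
\end{proof}

The final lemma is a form of Lindeberg's replacement method~\cite{lindeberg} in which each replacement is paid for by a small shift of the threshold. Define
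\[
s(u)=\frac1{1+e^{-u}},\qquad\ell(u)=\sqrt{25+u^2},\qquad\mathcal R_j(u)=\sum_{l\ge j}\frac{u^l}{l!}.
\]

\begin{lemma}[Replacement]
\label{lem:lindeberg}
Let $\xi_i$ be finitely many independent centred vectors in a separable Hilbert space, with $\|\xi_i\|\le b$. Let $\gamma_i$ be independent centred Gaussian vectors with the same covariances. Take $j=3$, or take $j=4$ if every $\xi_i$ is symmetric. Suppose that
\[
\epsilon_i:=e^b\,\E\big[\mathcal R_j(\|\xi_i\|)+\mathcal R_j(\|\gamma_i\|)\big]<1,
\qquad\delta\ge-\sum_i\log(1-\epsilon_i).
\]
Then for every real $y$,
\[
\E\,s\Big(\ell\big(\|\textstyle\sum_i\xi_i\|\big)-y-\delta\Big)\le\E\,s\Big(\ell\big(\|\textstyle\sum_i\gamma_i\|\big)-y\Big).
\]
\end{lemma}

\begin{proof}
With $\zeta=1-2s\in[-1,1]$, the ratios $s''/s'$, $s'''/s'$ and $s''''/s'$ equal $\zeta$, $(3\zeta^2-1)/2$ and $\zeta(3\zeta^2-2)$. All three lie in $[-1,1]$. In particular $\log s'$ is $1$-Lipschitz.

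Let $\Psi_y(v)=s(\ell(\|v\|)-y)$. Along a line traversed at unit speed, write $\ell$ for $\ell(\|v\|)\ge5$ and $a\in[-1,1]$ for its derivative. Then
\[
\ell''=\frac{1-a^2}{\ell},\qquad\ell'''=-\frac{3a(1-a^2)}{\ell^2},\qquad\ell''''=\frac{3(1-a^2)(5a^2-1)}{\ell^3}.
\]
The chain rule, with $s'$ evaluated at $\ell-y$, gives
\begin{align*}
|\Psi_y'''|&\le s'\big[|a|^3+3|a|(1-a^2)(\ell^{-1}+\ell^{-2})\big]\le s'\big[a^2+0.72(1-a^2)\big]\le s',\\
|\Psi_y''''|&\le s'\big[a^4+(1-a^2)\big(6a^2\ell^{-1}+3|5a^2-1|(\ell^{-2}+\ell^{-3})\big)\big]\\
&\le s'\big[a^4+(1-a^2)(1.2a^2+0.576)\big]\le s'.
\end{align*}

Fix $v$ and put $A=s'(\ell(\|v\|)-y)$. At distance $t$ from $v$, the factor $s'$ is at most $Ae^t$. So $\Psi_y(v+w)$ differs from its Taylor polynomial of degree $j-1$ at $v$ by at most
\[
A\int_0^{\|w\|}\frac{(\|w\|-t)^{j-1}}{(j-1)!}e^t\,dt=A\,\mathcal R_j(\|w\|).
\]
That polynomial has the same expectation for $w=\xi_i$ and for $w=\gamma_i$. Hence
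\[
\E\Psi_y(v+\xi_i)\le\E\Psi_y(v+\gamma_i)+Ae^{-b}\epsilon_i .
\]
On the other hand, with $\delta_i=-\log(1-\epsilon_i)$,
\[
\Psi_y(v+\xi_i)-\Psi_{y+\delta_i}(v+\xi_i)\ge\int_0^{\delta_i}Ae^{-b-t}\,dt=Ae^{-b}\epsilon_i .
\]
Therefore $\E\Psi_{y+\delta_i}(v+\xi_i)\le\E\Psi_y(v+\gamma_i)$ for all $v$ and $y$. Take the two families independent of each other and replace the summands one at a time, conditioning on the rest.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Fix $x>0$. Put $F(\lambda)=\Pr(\sum_i\lambda_ig_i^2>x)$ and $\Lambda_r=\{\lambda\in[0,\infty)^r:I(\lambda)\ge1\}$. We prove that
\begin{equation}
\label{eq:finite}
\max_{\Lambda_r}F\le\max_{2\le d\le r+1}\Pr(\chi^2_{d-1}>dx).
\end{equation}
This suffices. Indeed, the ordered eigenvalues of the covariance of $G$ are at most those of $\Sigma_p$. By Lemma~\ref{lem:spectral} and the monotonicity of $I$, the first $r$ of them form a point of $\Lambda_r$, and we let $r\to\infty$.

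Differentiating a tail with respect to the weights, and reducing to few distinct weights, are ideas from~\cite{bock,sb}, where the constraint is linear. For our nonlinear constraint the reduction comes from a differential equation in the weight.

\paragraph{Step 1: the Lagrange condition.}
The set $\Lambda_r$ is closed, and it is bounded because $I(\lambda)\le1/(2\max_i\lambda_i)$. The continuous function $F$ attains a positive maximum on it, at some $\lambda\neq0$. After discarding zero coordinates and lowering $r$, we may assume $\lambda_1\ge\dots\ge\lambda_r>0$. Scaling $\lambda$ up strictly increases $F$, so $I(\lambda)=1$.

Put $\Delta(u)=\prod_i(1-u\lambda_i)$. All integrals in $u$ below are over $[0,1/\lambda_1]$. Let $a(t)$ be the density at $x$ of $\sum_i\lambda_ig_i^2+t\chi_2^2$, with independent summands, and let
\[
h(t)=\int\frac{u\Delta(u)}{1-ut}\,du,\qquad0<t\le\lambda_1 .
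\]
The function $a$ is smooth jointly in $t>0$ and the positive weights. The function $h$ is smooth for $t<\lambda_1$ and continuous at $\lambda_1$.

On $(0,\infty)^r$ the function $I$ is $C^1$, with $\partial_iI=-h(\lambda_i)$. Also $F$ is smooth there, with $\partial_iF=a(\lambda_i)$. To see the latter, let $\mathcal M(\zeta)=\prod_i(1+2\zeta\lambda_i)^{-1/2}$. The Laplace transform of $F$ in $x$ is $(1-\mathcal M(\zeta))/\zeta$, whose derivative in $\lambda_i$ is $\mathcal M(\zeta)/(1+2\zeta\lambda_i)$.

Since $a$ and $h$ are positive, there is a multiplier $\nu>0$ such that
\[
\Gamma(t):=t\big(a(t)-\nu h(t)\big)\quad\text{vanishes at every }\lambda_i .
\]

\paragraph{Step 2: a differential equation for $\Gamma$.}
Write $U[t,t']=(U(t)-U(t'))/(t-t')$ and $U[t,t]=U'(t)$. For $0<t<\lambda_1$ define
\[
(\mathcal LU)(t)=2tU'(t)+\sum_i\lambda_iU[t,\lambda_i]-\frac xtU(t).
\]

First let $A(t)=ta(t)$. As functions of $x$, the quantities $A[t,t']$ and $xa(t)$ have Laplace transforms
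\[
\frac{\mathcal M(\zeta)}{(1+2\zeta t)(1+2\zeta t')}
\qquad\text{and}\qquad
-\partial_\zeta\frac{\mathcal M(\zeta)}{1+2\zeta t}
=\frac{\mathcal M(\zeta)}{1+2\zeta t}\Big(\frac{2t}{1+2\zeta t}+\sum_i\frac{\lambda_i}{1+2\zeta\lambda_i}\Big).
\]
They are continuous in $x>0$, so $\mathcal LA=0$.

Next let $H(t)=th(t)$. Then $H[t,t']=\int u\Delta(u)(1-ut)^{-1}(1-ut')^{-1}du$. Integration by parts, with $\Delta(1/\lambda_1)=0$, gives
\[
\sum_i\lambda_iH[t,\lambda_i]=-\int\frac{u\Delta'(u)}{1-ut}\,du=\int\frac{\Delta(u)}{(1-ut)^2}\,du .
\]
With $M_j=\int u^j\Delta(u)\,du$ we obtain
\[
R(t):=(\mathcal LH)(t)=\int\Delta(u)\Big(\frac{1+2ut}{(1-ut)^2}-\frac{xu}{1-ut}\Big)du
=\sum_{j\ge0}\big((3j+1)M_j-xM_{j+1}\big)t^j .
\]
Since $\Gamma=A-\nu H$,
\begin{equation}
\label{eq:ode}
\mathcal L\Gamma=-\nu R\qquad\text{on }(0,\lambda_1).
\end{equation}

\paragraph{Step 3: the sign of $R$.}
Another integration by parts gives
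\[
\frac{(j+1)M_j}{M_{j+1}}=\frac{\int(-\Delta'/\Delta)\,u^{j+1}\Delta\,du}{\int u^{j+1}\Delta\,du}.
\]
The function $-\Delta'/\Delta=\sum_i\lambda_i/(1-u\lambda_i)$ is increasing, and an increasing function of $u$ has nonnegative covariance with $u$. So this ratio is nondecreasing in $j$. It follows that $(3j+1)M_j/M_{j+1}$ is strictly increasing. It tends to infinity because $M_j\ge\lambda_1M_{j+1}$.

Thus there is $J\ge0$ such that the coefficients of $R$ are negative for $j<J$ and positive for $j>J$. Then $t^{-J}R(t)$ is strictly increasing on $(0,\lambda_1)$. So $R$ has at most one zero there, and it is negative to the left of such a zero.

\paragraph{Step 4: there are at most two distinct weights.}
Let $W(t)=e^{x/(2t)}\prod_i|1-\lambda_i/t|^{1/2}$. Away from the weights we have $\Gamma[t,\lambda_i]=\Gamma(t)/(t-\lambda_i)$, and Eq.~\eqref{eq:ode} becomes
\[
(W\Gamma)'(t)=-\frac{\nu W(t)R(t)}{2t}.
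\]
The function $W\Gamma$ is continuous on $(0,\lambda_1]$ and vanishes at every weight. By Rolle's theorem, $R$ has a zero strictly between any two consecutive distinct weights. By Step~3 there are at most two distinct weights.

If all weights are equal, then $I(\lambda)=1$ gives $\lambda_i=1/(r+1)$. In that case $F(\lambda)=\Pr(\chi_r^2>(r+1)x)$, and Eq.~\eqref{eq:finite} holds. It remains to exclude two distinct values $\lambda_*<\lambda_1$, in which case Step~3 gives $R(\lambda_*)<0$.

\paragraph{Step 5: the smaller weight occurs once.}
Let $l$ be the multiplicity of $\lambda_*$. At $t=\lambda_*$, Eq.~\eqref{eq:ode} reads $(l+2)\lambda_*\Gamma'(\lambda_*)=-\nu R(\lambda_*)>0$. Hence $\omega:=(a-\nu h)'(\lambda_*)>0$.

Suppose $l\ge2$. Let $\lambda^\epsilon$ be obtained by replacing two copies of $\lambda_*$ with $\lambda_*\pm\epsilon$, and let $a_\epsilon,h_\epsilon$ be the corresponding functions. For small $\epsilon$ the largest weight is unchanged, so these functions are smooth in $(\epsilon,t)$ near $(0,\lambda_*)$. The Lagrangian $\mathcal F=F+\nu I$ satisfies
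\[
\frac d{d\epsilon}\mathcal F(\lambda^\epsilon)=(a_\epsilon-\nu h_\epsilon)(\lambda_*+\epsilon)-(a_\epsilon-\nu h_\epsilon)(\lambda_*-\epsilon)=2\omega\epsilon+o(\epsilon).
\]
Moreover $I(\lambda^\epsilon)$ is smooth and even in $\epsilon$, so it equals $1+O(\epsilon^2)$. The point $\tilde\lambda^\epsilon=I(\lambda^\epsilon)\lambda^\epsilon$ has $I(\tilde\lambda^\epsilon)=1$ and lies within $O(\epsilon^2)$ of $\lambda^\epsilon$. Since $\mathcal F$ is $C^1$ and $\nabla\mathcal F(\lambda)=0$, this rescaling changes $\mathcal F$ by $o(\epsilon^2)$. So
\[
F(\tilde\lambda^\epsilon)-F(\lambda)=\mathcal F(\tilde\lambda^\epsilon)-\mathcal F(\lambda)=\omega\epsilon^2+o(\epsilon^2),
\]
which contradicts maximality. Thus $l=1$.

\paragraph{Step 6: conclusion.}
We now have $\lambda=\lambda_1(1,\dots,1,\theta)$ with $0<\theta<1$ and $d:=r\ge2$ coordinates. For vectors of this form, $I(\lambda)=1$ means
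\[
\lambda_1=\int_0^1(1-t)^{d-1}(1-\theta t)\,dt=\frac{d+1-\theta}{d(d+1)} .
\]
So $\theta$ is a local maximum of the function $P$ of Lemma~\ref{lem:edge}, which is impossible. This proves Eq.~\eqref{eq:finite} and the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:test}}
Put
\[
S=\frac K\sigma\Big(\frac1m\sum_{i=1}^m(\Phi(z_i)-\mu_p)-\frac1n\sum_{i=1}^n(\Phi(z'_i)-\mu_q)\Big)=\sum_{i=1}^{m+n}w_iU_i ,
\]
where the $U_i$ are the centred feature vectors. Then $\sum_iw_i^2=1$ and $|w_i|\le N^{-1/2}$. By Eq.~\eqref{eq:kernel}, any two feature vectors are within $\sqrt2$ of each other, $\|U_i\|\le\sqrt2$ and $\E\|U_i\|^2\le1$. Since $|\JDD_b-\JDD|\le\sigma\|S\|$, parts (a) and (b) reduce to $\Pr(\|S\|>T(\alpha))\le\alpha$.

\paragraph{The first term of the minimum.}
We have $\E\|S\|\le1$. McDiarmid's inequality with $c_i=\sqrt2|w_i|$ gives $\Pr(\|S\|>1+\sqrt L)\le\alpha$.

If $m<256$ in (a), or $N<4096$ in (b), then $\varepsilon\ge1.34+L/8$. Also
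\[
\sqrt L-\sqrt{c(\alpha)}\le(1-\sqrt{2/3})\sqrt L\le0.34+L/8 .
\]
In these cases $T(\alpha)=1+\sqrt L$ and we are done. For larger samples it remains to prove $\Pr(\|S\|>\sqrt{c(\alpha)}+\varepsilon)\le\alpha$.

\paragraph{Reduction to the Gaussian case.}
Let $G$ be centred Gaussian with the covariance of $S$. With $\vartheta=n/(m+n)$, that covariance is $\vartheta\Sigma_p+(1-\vartheta)\Sigma_q\preceq\Sigma_{\vartheta p+(1-\vartheta)q}$. So Theorem~\ref{thm:gauss} applies to $G$.

Suppose that, for some $\beta>0$, Lemma~\ref{lem:lindeberg} applies to a decomposition $\beta S=\sum_i\xi_i$ with shift $\delta$. Markov's inequality gives, for all $t\ge0$ and all $y$,
\begin{equation}
\label{eq:master}
\Pr(\|S\|>t)\le\frac{\E\,s\big(\ell(\beta\|G\|)-y\big)}{s\big(\ell(\beta t)-y-\delta\big)} .
\end{equation}
Given $\eta>0$, put $\alpha'=\alpha e^{-2\eta}$ and $t_0=\sqrt{c(\alpha')}$. By Lemma~\ref{lem:hazard}, $1\le t_0\le\sqrt{c(\alpha)}+\eta$. Choose $y=\ell(\beta t_0)+\log(1/(\eta\alpha'))$.

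By Theorem~\ref{thm:gauss} and $s(u)\le e^u$, the numerator in Eq.~\eqref{eq:master} is at most $\alpha'+\eta\alpha'$. If $\beta t\ge y+\delta+\log(1/\eta)$, the denominator is at least $1/(1+\eta)$. The ratio is then at most $(1+\eta)^2\alpha'\le\alpha$. Since $\ell(\beta t_0)\le\beta t_0+12.5/\beta$, we conclude that $\Pr(\|S\|>t)\le\alpha$ whenever
\begin{equation}
\label{eq:suff}
t\ge\sqrt{c(\alpha)}+\eta+\frac1\beta\Big(\frac{12.5}\beta+\delta+2\eta+\log\frac1{\eta^2\alpha}\Big).
\end{equation}

To estimate $\delta$ we use two facts. By Jensen's inequality, a centred Gaussian vector $G'$ with $\E\|G'\|^2\le1$ has $\E\|G'\|^l\le\E|g|^l$ for $l\ge2$. By the Cauchy--Schwarz inequality, $\E|g|^{l+1}\le\sqrt{l+1}\,\E|g|^l$.

\paragraph{Part (a).}
Take the symmetric vectors $\xi_i=\beta(\Phi(z_i)-\Phi(z_i'))/\sqrt{2m}$ for $i\le m$, and take $j=4$. With $b=\beta/\sqrt m$ we have $\|\xi_i\|\le b$, and $\gamma_i$ has the law of $bG$.

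Put $\kappa=\|\mu_p\|^2$. Then $\tr\Sigma_p\le1-\kappa$, and Eq.~\eqref{eq:cycle} gives $\tr\Sigma_p^2+\kappa^2\le\tr M^2\le\kappa$. Hence
\[
\E\|G\|^4=(\tr\Sigma_p)^2+2\tr\Sigma_p^2\le(1-\kappa)^2+2\kappa(1-\kappa)\le1 .
\]
For $b\le1/2$ it follows that
\begin{equation}
\label{eq:eps}
\epsilon_i\le e^b\Big(\frac{b^4}{12}+\sum_{l\ge5}\frac{1+\E|g|^l}{l!}b^l\Big)
\le e^b\Big(\frac{b^4}{12}+\frac{0.062\,b^5}{1-b/\sqrt6}\Big)\le\frac{e^b(1+b)b^4}{12}.
\end{equation}
For $m\ge256$ choose $\eta=m^{-1/4}\le1/4$ and $\beta=2/\eta$. Then $b=2\eta\le1/2$ and $mb^4=16$. So $\epsilon_i\le0.013$ and $\sum_i\epsilon_i\le3.3$, and $\delta=3.35$ is admissible. The right side of Eq.~\eqref{eq:suff} equals
\[
\sqrt{c(\alpha)}+\frac\eta2\Big(2+8.25\eta+\delta+\log\frac{m^{1/2}}\alpha\Big)\le\sqrt{c(\alpha)}+\varepsilon .
\]

\paragraph{Part (b).}
For $N\ge4096$ choose $\eta=N^{-1/6}\le1/4$, $\beta=1/\eta$, $\xi_i=\beta w_iU_i$ and $j=3$. Then $\beta|w_i|\le\eta^2$, so we may take $b=\sqrt2\eta^2$, and
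\[
\epsilon_i\le e^b\beta^2w_i^2\sum_{l\ge3}\frac{2^{(l-2)/2}+\E|g|^l}{l!}\,\eta^{2(l-2)}
\le\frac{0.502\,e^b}{1-\eta^2/2}\,w_i^2\le0.567\,w_i^2 .
\]
So $\delta=0.57$ is admissible. The right side of Eq.~\eqref{eq:suff} equals
\[
\sqrt{c(\alpha)}+\eta\Big(1+14.5\eta+\delta+\log\frac{N^{1/3}}\alpha\Big)\le\sqrt{c(\alpha)}+\varepsilon .
\]

\paragraph{Part (c).}
We may assume $t>0$. Since $t^2<c(\alpha)$, some $d\ge2$ has $\Pr(\chi^2_{d-1}/d>t^2)>\alpha$. Let $p$ be uniform on $d$ points with Gram matrix $\mathbf K$. The nonzero eigenvalues of $\Sigma_p$ are those of $\Pi\mathbf K\Pi/d$, where $\Pi$ is the orthogonal projection of $\mathbb R^d$ onto the vectors with zero sum.

As the points move apart, $\mathbf K$ tends to the identity, so these $d-1$ eigenvalues tend to $1/d$. Fix the points far enough apart that $\Pr(\sum_i\lambda_ig_i^2>t^2)>\alpha$. By the finite-dimensional central limit theorem, $\Pr(\JDD_b>\sigma t)$ converges to this probability as $N\to\infty$.\qed

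\subsection{The threshold for $m=n=1000$}
\label{sec:example}
Let $p=q$ and take $\beta=10$, so that $b^2=0.1$. Eq.~\eqref{eq:eps} gives $\epsilon_i\le0.001505$, and $\delta=1.51$ is admissible.

The median of $\chi_r^2$ is below $r$~\cite{chen}, so $c(1/2)=1$. By Theorem~\ref{thm:gauss} and the values of $c(\alpha)$ in Sec.~\ref{sec:num}, the variable $\ell(10\|G\|)$ exceeds $11.19$, $13.47$, $15.00$, $16.62$, $18.89$ with probability at most $0.5$, $0.1$, $0.05$, $0.025$, $0.01$ respectively. With $y=18$, the numerator in Eq.~\eqref{eq:master} is therefore at most
\[
0.5\,s(-6.81)+0.4\,s(-4.53)+0.05\,s(-3)+0.025\,s(-1.38)+0.015\,s(0.89)+0.01<0.033 .
\]
For $t=1.97$ the denominator exceeds $s(0.81)>0.69$. Hence $\Pr(\JDD_b>1.97\sigma)<0.05$ for every admissible pair of kernels and every $p=q$.

\end{document}
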